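\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\range}{\mathrm{range}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Strong convexity of recourse functions for multistage stochastic linear programs with low-dimensional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic cuts can replace affine cuts for a recourse function which is strongly convex. For stochastic linear programs, the known conditions for this property concern two stages and a right-hand side with a full-dimensional density. We ask how much noise is needed when there are more stages. We first extend the full-dimensional result to any number of stages. We then consider linear dynamics with bounded controls, polyhedral costs, and noise of any dimension. For nondegenerate costs, we give a necessary and sufficient condition for the recourse function to be strongly convex on bounded sets whatever the constant terms of the costs, and we bound the constant of strong convexity. For invertible dynamics, the condition holds for almost all costs exactly when the ranks of the successive Kalman matrices of the noise \emph{add up} to at least the state dimension $n$. Hence about $\sqrt{2n}$ stages with one scalar random variable each can suffice. Finally, we characterize the time-invariant systems whose recourse function is strictly convex with no nondegeneracy assumption, and we show that strong convexity can then fail.
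\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we study the curvature of the recourse functions of linear Multistage Stochastic Programs (MSPs). A decision $x_0\in\R^n$ is followed by $T$ stages. At stage $t$, a random vector $\xi_t\in\R^{k_t}$ entering the right-hand side of the constraints is observed and a new decision is taken. The recourse function $\Q_1(x_0)$ is the optimal expected cost of these $T$ stages, so $T=1$ is the two-stage case. Our question is the following: \emph{how many random variables, and how many stages, does it take to make $\Q_1$ strongly convex?}

Stochastic Dual Dynamic Programming \cite{pereira} approximates recourse functions by affine cuts. Guigues and Washington \cite{gw} proposed a variant, called DASC, which uses quadratic cuts when these functions are strongly convex. Strong convexity is also the basis of the dimension-free complexity bounds of \cite{bg,bglm}. In all these works the curvature comes from the stage costs. In a linear MSP it can only come from the noise. Finite distributions give polyhedral recourse functions, and so do arbitrary distributions of the cost vectors \cite{fgl}.

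In the two-stage setting, Schultz \cite{schultz} proved strong convexity under complete recourse and strict dual feasibility, when the whole right-hand side has a density which is locally bounded away from zero. This result was extended to risk-averse models in \cite{css}, and its constant was improved in \cite{cs}. The conclusion of \cite{gw} asks for a multistage version, with a value for the constant.

In the multistage setting there is a further possibility which, to our knowledge, has not been considered. Many models have a large state driven by a few random factors, so that the right-hand side has no density. However, the dynamics can spread the noise over time. The rank conditions of Kalman \cite{kalman} and H\"ormander \cite{hormander} describe when such spreading fills the state space. They do not settle our question, for two reasons. The decisions react to the noise and can cancel its effect. Moreover, as we shall see, the noise does not have to fill the state space.\\

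\par{\textbf{Our results are the following.}}\\

\par{\textbf{(A) For a full-dimensional right-hand side.}} For any linear MSP with complete recourse, $\Q_1$ is strongly convex on bounded sets if and only if a projection of the dual feasible set of the deterministic problem has an interior point. We give an explicit constant. This extends \cite{schultz} and answers the question of \cite{gw} for densities which are bounded away from zero on every ball.\\

\par{\textbf{(B) For low-dimensional noise.}} This is the main result. For linear dynamics with bounded controls and nondegenerate polyhedral costs, we define a subspace $S$ from the dynamics and the slopes of the costs. We show that $\Q_1$ is strongly convex on bounded sets for all constant terms of the costs if and only if $S=\R^n$. The subspace $S$ depends neither on the distributions nor on the controls. If the dynamics are invertible and $R_t$ is the subspace reached by the noise at stage $t$, then $S=\R^n$ for almost all costs if and only if
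\begin{equation}\label{eq:sum}
\dim R_1+\cdots+\dim R_T\ge n.
\end{equation}
For a controllable system with one scalar random variable per stage, this reads $T(T+1)/2\ge n$.\\

\par{\textbf{(C) For possibly degenerate costs.}} For a time-invariant system, $\Q_1$ is strictly convex for all costs whose slopes affinely span $\R^n$ if and only if the dynamics are invertible, $R_T=\R^n$, and the noise acts in every direction in which the controls act. An example shows that ``strictly'' cannot be replaced by ``strongly''.\\

Sections \ref{sec:full}, \ref{sec:low}, and \ref{sec:strict} prove (A), (B), and (C), respectively. Examples are given in Section \ref{sec:ex} and some open questions in Section \ref{sec:conc}.

\subsection{Basic definitions and notation}

The Euclidean norm is denoted by $\|\cdot\|$, the closed ball of center $x$ and radius $r$ by $\B(x,r)$, and the volume of the unit ball of $\R^k$ by $\mathsf v_k$, with $\mathsf v_0=1$. The support function of a set $P$ is $\sigma_P$. A function $\Psi$ is $\mu$-convex on a convex set if $\Psi-\frac\mu2\|\cdot\|^2$ is convex on that set, and strongly convex if this holds for some $\mu>0$.

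For $\lambda>0$, let $\rho_t(\lambda)$ be the largest $\rho\ge0$ such that the distribution of $\xi_t$ dominates $\rho$ times the Lebesgue measure on $\B(0,\lambda)$. We use two assumptions on the noise:
\begin{itemize}
\item[(H0)] $\xi_1,\ldots,\xi_T$ are independent and integrable;
\item[(H1)] $\rho_t(\lambda)>0$ for all $t$ and all $\lambda>0$.
\end{itemize}
Assumption (H1) holds when the $\xi_t$ have continuous positive densities. All results are stated for $\Q_1$. They apply to the recourse function of a later stage by dropping the earlier stages.

\section{Linear MSPs with a full-dimensional right-hand side}\label{sec:full}

Consider the Dynamic Programming equations $\Q_{T+1}\equiv0$ and
$$
\Q_t(x)=\E\,[V_t(\xi_t-B_tx)],\qquad
V_t(y)=\inf\{\ip{c_t}{x'}+\Q_{t+1}(x'):A_tx'=y,\ x'\ge0\}.
$$
Let $P_t$ be the set of vectors $\pi_t$ for which there are $\pi_{t+1},\ldots,\pi_T$ with
$$
A_s^\top\pi_s+B_{s+1}^\top\pi_{s+1}\le c_s,\qquad s=t,\ldots,T,
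$$
where the second term is absent for $s=T$. We assume:
\begin{itemize}
\item[(A1)] $\{A_tx':x'\ge0\}=\R^{k_t}$ for every $t$, and $P_1\neq\emptyset$.
\end{itemize}
The first lemma compares $V_t$ with the value function of the problem without noise.

\begin{lemma}\label{lem:dual}
Let (H0) and (A1) hold. Then each $P_t$ is a nonempty polytope. With $\ell_t=\max\{\|\pi\|:\pi\in P_t\}$, the function $V_t$ is convex and $|V_t-\sigma_{P_t}|\le\sum_{s>t}\ell_s\E\|\xi_s\|$.
\end{lemma}
\begin{proof}
Consider the deterministic problem over stages $t,\ldots,T$ with right-hand sides $y,0,\ldots,0$. By (A1) it is primal and dual feasible for every $y$. Its value is therefore finite and equal to $\sigma_{P_t}(y)$, so $P_t$ is bounded. Minimizing first over the later stages gives, for $t<T$,
$$
\sigma_{P_t}(y)=\min\{\ip{c_t}{x'}+\sigma_{P_{t+1}}(-B_{t+1}x'):A_tx'=y,\ x'\ge0\}.
$$
Since $V_T=\sigma_{P_T}$ and $\sigma_{P_{t+1}}$ is $\ell_{t+1}$-Lipschitz, the bound follows by backward induction. Convexity is preserved by expectation and by partial minimization.
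\end{proof}

Set $\mathrm{wd}(v)=\sigma_{P_1}(v)+\sigma_{P_1}(-v)$ and $\omega=\min_{\|d\|=1}\mathrm{wd}(B_1d)$. Thus $\omega>0$ if and only if the polytope $B_1^\top P_1$ has an interior point.

\begin{theorem}\label{thm:full}
Let (H0) and (A1) hold. If $\omega=0$, then $\Q_1$ is affine on all lines with some fixed direction. If $\omega>0$, then for every $r>0$ the function $\Q_1$ is $\mu$-convex on $\B(0,r)$ with
$$
\mu=\frac{\omega^2}{4\ell_1}\,\mathsf v_{k_1-1}\,r^{k_1-1}\rho_1(r+\lambda),\qquad
\lambda=\frac{8\|B_1\|}{\omega}\Big(\ell_1(1+\|B_1\|)r+\sum_{s=2}^T\ell_s\E\|\xi_s\|\Big).
$$
\end{theorem}
\begin{proof}
If $\mathrm{wd}(B_1d)=0$, then $\sigma_{P_1}$ is affine in the direction $B_1d$. A convex function on a line which stays within a constant of an affine function is affine. By Lemma \ref{lem:dual}, $V_1$ is affine in the direction $B_1d$, and $\Q_1$ is affine in the direction $d$.

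Now let $\omega>0$. Fix a unit vector $d$ and set $v=B_1d/\|B_1d\|$, so that $\mathrm{wd}(v)\ge\omega/\|B_1\|$. Take $\|x\|\le r$ and $\theta\perp v$ with $\|\theta\|\le r$. Put $y=\theta-B_1x$ and $\psi(s)=V_1(y+sv)$. By convexity and Lemma \ref{lem:dual}, any subgradients $\psi'(\pm\lambda)$ satisfy
$$
\psi'(\lambda)-\psi'(-\lambda)\ge\frac{\psi(\lambda)+\psi(-\lambda)-2\psi(0)}{\lambda}
\ge \mathrm{wd}(v)-\frac4\lambda\Big(\ell_1\|y\|+\sum_{s=2}^T\ell_s\E\|\xi_s\|\Big)\ge\frac{\mathrm{wd}(v)}2 .
$$
Along a chord of $\B(0,r)$ with direction $d$, the function $x\mapsto\int_{-\lambda}^{\lambda}V_1(\theta+sv-B_1x)\,ds$ has a Lipschitz derivative. Its second derivative is almost everywhere at least
$$
\tfrac12\|B_1d\|^2\mathrm{wd}(v)=\tfrac12\|B_1d\|\,\mathrm{wd}(B_1d)\ge\omega^2/(4\ell_1),
$$
where we used $\mathrm{wd}(B_1d)\le2\ell_1\|B_1d\|$. The cylinder of points $\theta+sv$ lies in $\B(0,r+\lambda)$. Hence $\Q_1$ is a convex function plus $\rho_1(r+\lambda)$ times the integral over $\theta$ of the above functions, and the result follows.
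\end{proof}

\begin{remark}
Only $\xi_1$ needs a density, and the condition $\omega>0$ can be tested by linear programming. For $T=1$ it corresponds to the strict dual feasibility assumed in \cite{schultz}. In that case the result of \cite{schultz} is more local, since it needs a lower bound on the density only near the region of interest.
\end{remark}

\section{Linear MSPs with low-dimensional noise}\label{sec:low}

\subsection{Problem formulation and assumptions}

At stage $t$, the state $x_{t-1}\in\R^n$ is moved first by the noise and then by a control $u_t$, chosen in a nonempty polytope $U_t$ once $\xi_t$ is known:
$$
y_t=F_tx_{t-1}+G_t\xi_t,\qquad x_t=y_t+K_tu_t .
$$
The matrix $G_t$ may have a single column. The cost of the stage is
$$
f_t(y_t,u_t)=\max_{i\in I_t}\ \ip{a_{ti}}{y_t}+\ip{e_{ti}}{u_t}+b_{ti},
$$
with $I_t$ finite. With one epigraph variable per stage this is a linear MSP, in which the $b_{ti}$ are deterministic right-hand sides. The Dynamic Programming equations are $\Q_{T+1}\equiv0$ and
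\begin{equation}\label{eq:dp}
\Q_t(x)=\E\,[W_t(F_tx+G_t\xi_t)],\qquad
W_t(y)=\min_{u\in U_t}f_t(y,u)+\Q_{t+1}(y+K_tu).
\end{equation}
Under (H0), these functions are finite, convex, and Lipschitz on $\R^n$.

Let $\Phi_{s,t}=F_s\cdots F_{t+1}$ for $s>t$, and let $\Phi_{t,t}$ be the identity. The subspaces reached by the noise are
$$
R_0=\{0\},\qquad R_t=F_tR_{t-1}+\range G_t .
$$
Our nondegeneracy assumptions do not involve the $b_{ti}$ or the distributions:
\begin{itemize}
\item[(H2)] $G_t^\top\Phi_{s,t}^\top(a_{si}-a_{sj})\ne0$ for all $1\le t\le s\le T$ and all $i\ne j$ in $I_s$;
\item[(H3)] for every $t$ and every $(i_t,\ldots,i_T)\in I_t\times\cdots\times I_T$, the linear function
$$
u\mapsto\Big\langle e_{ti_t}+K_t^\top\sum_{s>t}\Phi_{s,t}^\top a_{si_s},\,u\Big\rangle
$$
has a unique minimizer on $U_t$.
\end{itemize}

Let $D_t$ be the orthogonal projection on $R_t$ of the convex hull of the slopes $a_{ti}$, $i\in I_t$. By (H2) these slopes have distinct projections. We call $i$ \emph{visible} if the projection of $a_{ti}$ is a vertex of $D_t$. Equivalently, $i$ is the only maximizer of $\ip{a_{ti}}{z}$ for some $z\in R_t$. Let $J_t$ be the set of visible indices and define
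\begin{equation}\label{eq:S}
S_t=\mathrm{span}\{a_{ti}-a_{tj}:i,j\in J_t\},\qquad S=\sum_{t=1}^T\Phi_{t,0}^\top S_t .
\end{equation}

\subsection{Strong convexity analysis}

Without controls, each kink of $f_t$ crossed by the noise gives curvature to $\Q_1$. The difficulty is that an optimal control may absorb a change of $x_0$ at linear cost before the kink is reached. We will use large realizations of the noise to hold the optimal controls at vertices of the sets $U_t$. Along such realizations a change of $x_0$ is transmitted to stage $t$ as if there were no controls.

Fix $r>0$ and set
$$
\Delta=1+r+\max_{t,i}|b_{ti}|+\sum_{t=1}^T\E\|\xi_t\| .
$$
The letters $c$ and $C$ denote positive constants, which may change from line to line. They never depend on $r$, on the $b_{ti}$, or on the distributions. Define
$$
h_t(y)=\max_{i\in I_t}\ip{a_{ti}}{y},\qquad H_t(y)=\sum_{s=t}^Th_s(\Phi_{s,t}y).
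$$

\begin{lemma}\label{lem:close}
Under (H0), we have $|W_t-H_t|\le C\Delta$ and $|\Q_{t+1}-(H_t-h_t)|\le C\Delta$ on $\R^n$ for $t=1,\ldots,T$.
\end{lemma}
\begin{proof}
The second bound is trivial for $t=T$. For any $t$ it implies the first one, because $U_t$ is bounded, $|f_t(y,u)-h_t(y)|\le C\Delta$, and $H_t-h_t$ is Lipschitz. The first bound gives $|\Q_t(x)-H_t(F_tx)|\le C\Delta$. Since $H_t(F_tx)=(H_{t-1}-h_{t-1})(x)$ for $t\ge2$, this is the second bound for $t-1$.
\end{proof}

We call $z\in\R^n$ \emph{$t$-regular} if $\ip{a_{si}-a_{sj}}{\Phi_{s,t}z}\ne0$ for all $s\ge t$ and all $i\neq j$ in $I_s$. The maximum in $h_s(\Phi_{s,t}z)$ is then attained at a single index $i_s$, and $H_t$ is linear near $z$ with gradient
\begin{equation}\label{eq:p}
p_t(z)=\sum_{s=t}^T\Phi_{s,t}^\top a_{si_s}.
\end{equation}
If moreover $z\in R_t$, then all the $i_s$ are visible, since $\Phi_{s,t}z\in R_s$. The next lemma shows that the optimal control is constant far out in a regular direction.

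\begin{lemma}\label{lem:freeze}
Let (H0) and (H3) hold, let $z$ be $t$-regular, and let $\eta>0$. There are constants $\delta,C>0$ and $\bar u\in U_t$ such that, for every $\lambda\ge C\Delta$, the following statements hold on $\B(\lambda z,\delta\lambda)$:
\begin{itemize}
\item[a)] $\partial W_t(y)\subset\B(p_t(z),\eta)$;
\item[b)] $W_t(y)-\Q_{t+1}(y+K_t\bar u)$ is an affine function of $y$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $p=p_t(z)$ and $i=i_t$. Choose $\delta$ such that all points of $\B(z,3\delta)$ are $t$-regular. Then $H_t$ and $h_t$ are linear on $\B(\lambda z,3\delta\lambda)$, with gradients $p$ and $a_{ti}$. For $y\in\B(\lambda z,2\delta\lambda)$, $g\in\partial W_t(y)$, and $\|v\|=1$, Lemma \ref{lem:close} gives
$$
\delta\lambda\ip gv\le W_t(y+\delta\lambda v)-W_t(y)\le\delta\lambda\ip pv+C\Delta .
$$
Hence $\|g-p\|\le C\Delta/\lambda$, which proves a). In the same way, the subgradients of $\Q_{t+1}$ on $\B(\lambda z,2\delta\lambda)$ are within $C\Delta/\lambda$ of $p-a_{ti}$.

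By (H3), the linear function with gradient $e_{ti}+K_t^\top(p-a_{ti})$ has a unique minimizer $\bar u$ on $U_t$. As $U_t$ is a polytope, $\bar u$ also minimizes all nearby linear functions. Let $y\in\B(\lambda z,\delta\lambda)$. For $\lambda/\Delta$ large enough, $y+K_t\bar u\in\B(\lambda z,2\delta\lambda)$. Also, piece $i$ attains the maximum in $f_t(y,u)$ for every $u\in U_t$, because $\ip{a_{ti}-a_{tj}}{y}\ge c\lambda$ for $j\ne i$. Taking $g\in\partial\Q_{t+1}(y+K_t\bar u)$, we obtain for $u\in U_t$
$$
f_t(y,u)+\Q_{t+1}(y+K_tu)-f_t(y,\bar u)-\Q_{t+1}(y+K_t\bar u)\ge\ip{e_{ti}+K_t^\top g}{u-\bar u}\ge0 .
$$
So $\bar u$ is optimal in \eqref{eq:dp}, and b) follows.
\end{proof}

The following lemma turns a change of gradient along a segment into curvature of the average over that segment. It needs no information on the function between the two ends, where the controls are not constant.

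\begin{lemma}\label{lem:segment}
Let $W:\R^n\to\R$ be convex, let $O$ be open and convex, and let $v\ne0$ and $\eta>0$. Assume that $\partial W(y)\subset\B(p^-,\eta)$ and $\partial W(y+v)\subset\B(p^+,\eta)$ for all $y\in O$. Then, with $\Lambda=\|v\|(\|p^+-p^-\|+2\eta)$, the function
$$
y\mapsto\int_0^1W(y+\alpha v)\,d\alpha-\frac{\ip{p^+-p^-}{y}^2-8\eta^2\|y\|^2}{4\Lambda}
$$
is convex on $O$.
\end{lemma}
\begin{proof}
Assume first that $W$ is smooth, and let $M\succeq0$ be the Hessian of the integral at $y\in O$. Then $Mv=\nabla W(y+v)-\nabla W(y)$ is within $2\eta$ of $p^+-p^-$, so $\ip{Mv}{v}\le\Lambda$. By the Cauchy--Schwarz inequality for $M$, every $d$ satisfies
$$
\Lambda\ip{Md}{d}\ge\ip{Mv}{d}^2\ge\tfrac12\ip{p^+-p^-}{d}^2-4\eta^2\|d\|^2,
$$
which is the claim. In general, convolve $W$ with a smooth probability density of small support. The hypotheses are preserved on any given compact subset of $O$, and convexity passes to the limit.
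\end{proof}

We now describe the realizations of the noise that will be used. A \emph{fork} at stage $t$ is a tuple $(\zeta_1,\ldots,\zeta_{t-1},\zeta^-,\zeta^+)$ such that the points
$$
z_0=0,\qquad z_s=F_sz_{s-1}+G_s\zeta_s\quad(1\le s<t),\qquad z^\pm=F_tz_{t-1}+G_t\zeta^\pm
$$
satisfy the following: $z_s$ is $s$-regular for $1\le s<t$, and $z^-,z^+$ are $t$-regular. By (H2), the tuples which are not forks lie in a finite union of hyperplanes. The \emph{jump} of the fork is the vector $\Phi_{t,0}^\top(p_t(z^+)-p_t(z^-))$.

\begin{lemma}\label{lem:span}
Under (H2), the jumps of the forks span $S$.
\end{lemma}
\begin{proof}
Let $S'$ be the span of the jumps. By \eqref{eq:p}, the jump of a fork at stage $t$ is
\begin{equation}\label{eq:jump}
\sum_{s=t}^T\Phi_{s,0}^\top\big(a_{si_s^+}-a_{si_s^-}\big)\qquad\text{with }i_s^\pm\in J_s .
\end{equation}
Thus $S'\subset S$. We prove $\Phi_{t,0}^\top S_t\subset S'$ by backward induction on $t$. The graph of the polytope $D_t$ is connected, so it suffices to show that $\Phi_{t,0}^\top(a_{ti}-a_{tj})\in S'$ when $i,j\in J_t$ give the ends of an edge of $D_t$.

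Let $z\in R_t$ expose this edge. Write $z=\sum_{s\le t}\Phi_{t,s}G_s\zeta_s$ and put $\zeta^\pm=\zeta_t\pm\epsilon G_t^\top(a_{ti}-a_{tj})$. For small $\epsilon>0$, Assumption (H2) shows that $i$ is the only maximizing index in $h_t(z^+)$ and that $j$ is the only one in $h_t(z^-)$. This remains true after a small perturbation which turns the tuple into a fork. For this fork, the first term of \eqref{eq:jump} is $\Phi_{t,0}^\top(a_{ti}-a_{tj})$, and the other terms are in $S'$ by the induction hypothesis.
\end{proof}

We can now prove the main result.

\begin{theorem}[Strong convexity with low-dimensional noise]\label{thm:main}
Let (H0)--(H3) hold and let $S$ be given by \eqref{eq:S}.
\begin{itemize}
\item[(i)] If $S=\R^n$, then for all $b_{ti}$ and all $r>0$ the function $\Q_1$ is $\mu$-convex on $\B(0,r)$ with
\begin{equation}\label{eq:mu}
\mu=\frac c\Delta\prod_{t=1}^T\Delta^{k_t}\rho_t(C\Delta)>0 .
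\end{equation}
\item[(ii)] If $S\ne\R^n$, then for every $r>0$ there are numbers $b_{ti}$, independent of the distributions, such that $\Q_1$ is affine on every segment of $\B(0,r)$ orthogonal to $S$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Lemma \ref{lem:span}, there are $n$ forks, at stages $t_1,\ldots,t_n$, whose jumps $w_1,\ldots,w_n$ form a basis of $\R^n$. Choose $\eta>0$ so small that the quadratic forms
$$
q_l(x)=\ip{w_l}{x}^2-8\eta^2\|\Phi_{t_l,0}x\|^2,\qquad l=1,\ldots,n,
$$
have a positive definite sum. Apply Lemma \ref{lem:freeze} with this $\eta$ to the finitely many regular points of these forks, and let $\delta$ be the smallest radius obtained. We use a small constant $\gamma>0$ and $\lambda=C_1\Delta$ with $C_1$ a large constant.

Consider fork $l$ and write $t=t_l$. Let $\theta_s$ be uniform on $\B(0,\gamma\lambda)\subset\R^{k_s}$ and let $\alpha$ be uniform on $[0,1]$, all independent. Set
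$$
\hat\xi_s=\lambda\zeta_s+\theta_s\quad(s<t),\qquad \hat\xi_t=\lambda\zeta^-+\alpha\lambda(\zeta^+-\zeta^-)+\theta_t .
$$
Each $\hat\xi_s$ has a density bounded by $1/(\mathsf v_{k_s}(\gamma\lambda)^{k_s})$ and supported in $\B(0,C_2\lambda)$, where $C_2\ge\gamma$ is common to all the forks. Hence the distribution of $\xi_s$ dominates $\kappa_s$ times that of $\hat\xi_s$, where
$$
\kappa_s=\mathsf v_{k_s}(\gamma\lambda)^{k_s}\rho_s(C_2\lambda)\in(0,1].
$$
It follows that
\begin{equation}\label{eq:split}
x\mapsto\Q_s(x)-\kappa_s\,\E\,[W_s(F_sx+G_s\hat\xi_s)]\quad\text{is convex on }\R^n .
\end{equation}

For $s<t$, let $\bar u_s$ be the control given by Lemma \ref{lem:freeze} at $z_s$. Put $z_t=z^-$ and, for $s\le t$,
$$
\hat y_s(x)=\lambda z_s+\Phi_{s,0}x+\sum_{m\le s}\Phi_{s,m}G_m\theta_m+\sum_{m<s}\Phi_{s,m}K_m\bar u_m .
$$
Starting from $x$, the noises $\hat\xi_m$ and the controls $\bar u_m$ produce $y_s=\hat y_s(x)$ for $s<t$ and $y_t=\hat y_t(x)+\alpha v$, where $v=\lambda(z^+-z^-)\ne0$. For $\gamma$ small and $C_1$ large, we have $\|\hat y_s(x)-\lambda z_s\|<\delta\lambda$ for all $\|x\|\le r$ and all values of the $\theta_m$. We can therefore apply \eqref{eq:split} and Lemma \ref{lem:freeze} b) in turn for $s=1,\ldots,t-1$, and then \eqref{eq:split} for $s=t$. This shows that
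$$
x\mapsto\Q_1(x)-\kappa_1\cdots\kappa_t\,\E\int_0^1W_t(\hat y_t(x)+\alpha v)\,d\alpha
$$
is convex on $\B(0,r)$.

By Lemma \ref{lem:freeze} a), Lemma \ref{lem:segment} applies to $W_t$ on the interior of $\B(\lambda z^-,\delta\lambda)$, with $p^\pm=p_t(z^\pm)$ and $\Lambda\le C\lambda$. The linear part of $\hat y_t$ is $\Phi_{t,0}$. Hence $\Q_1-\frac{\kappa_1\cdots\kappa_t}{4\Lambda}q_l$ is convex on $\B(0,r)$. Since $\Q_1$ is itself convex, the coefficient of $q_l$ can be replaced by any smaller nonnegative number. So there is one constant $c$ such that all the functions
$$
\Q_1-\frac{c\,\kappa_1\cdots\kappa_T}{\lambda}\,q_l,\qquad l=1,\ldots,n,
$$
are convex on $\B(0,r)$. Averaging over $l$ gives \eqref{eq:mu}.

(ii) Recall that $\Q_1(x)$ is the minimum of $\E\sum_tf_t(y_t,u_t)$ over the policies $u_t=u_t(\xi_1,\ldots,\xi_t)\in U_t$. For $\|x\|\le r$, the distance from $y_t$ to $R_t$ is bounded uniformly over the noise and the policy. If $j\notin J_t$, then $a_{tj}$ is a convex combination of visible slopes plus a vector orthogonal to $R_t$. Hence $\ip{a_{tj}}{y_t}-\max_{i\in J_t}\ip{a_{ti}}{y_t}$ is uniformly bounded above.

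Take $b_{ti}=0$ for $i\in J_t$ and $b_{ti}=-\beta$ otherwise. For $\beta$ large, only visible pieces attain the maximum in $f_t(y_t,u_t)$. If $d\perp S$, then $\ip{a_{ti}}{\Phi_{t,0}d}$ has the same value for all $i\in J_t$. Moving from $x$ to $x+d$ within $\B(0,r)$ therefore changes the cost of every policy by the same linear function of $d$.
\end{proof}

\begin{remark}
Let $\xi_t\sim N(0,\sigma^2I)$ and $\Delta_0=1+r+\max|b_{ti}|$. Then \eqref{eq:mu} gives $\mu\ge c\,\sigma^{-1}\exp(-C\Delta_0^2/\sigma^2)$. This form cannot be improved, since $x\mapsto\E|x+\xi_1|$ has second derivative $\sqrt{2/\pi}\,\sigma^{-1}\exp(-r^2/(2\sigma^2))$ at $x=r$. For general distributions, the proof uses (H1) only on $\B(0,C\Delta)$.
\end{remark}

\subsection{The number of stages}

For generic costs, the condition $S=\R^n$ reduces to a count of dimensions.

\begin{theorem}\label{thm:count}
Let (H0) and (H1) hold. Fix $F_t,G_t,K_t,U_t$, and $I_t$, with $F_t$ invertible, $G_t\ne0$, and $|I_t|\ge n+1$ for all $t$.
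\begin{itemize}
\item[(i)] If \eqref{eq:sum} holds, then for all slopes $(a_{ti},e_{ti})$ outside a proper algebraic set, and for all $b_{ti}$, the function $\Q_1$ is strongly convex on every ball.
\item[(ii)] If \eqref{eq:sum} fails, then there is a nonempty open set of slopes for each of which $\Q_1$ is not strictly convex for suitable $b_{ti}$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\Phi_{s,t}G_t\ne0$, Assumption (H2) fails only on a finite union of proper subspaces. The same is true of (H3), whose failure makes one of its linear functions take equal values at two vertices of $U_t$.

(i) Outside a proper algebraic set, $D_t$ has dimension $\dim R_t$, and so $|J_t|\ge\dim R_t+1$. Fix subsets $J_t'\subset I_t$ with $\dim R_t+1$ elements, and fix $j_t\in J'_t$. As the slopes vary, the vectors $\Phi_{t,0}^\top(a_{ti}-a_{tj_t})$, for $i\in J_t'\setminus\{j_t\}$ and $1\le t\le T$, can take arbitrary values. By \eqref{eq:sum} there are at least $n$ of them, so they span $\R^n$ outside a proper algebraic set. There are finitely many choices of the $J_t'$, and one of them satisfies $J_t'\subset J_t$ for all $t$. Hence $S=\R^n$ outside a proper algebraic set, and Theorem \ref{thm:main} (i) applies.

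(ii) Consider the slopes for which each $D_t$ is a simplex of dimension $\dim R_t$ with all the remaining projected slopes in its relative interior. They form a nonempty open set, and so do those among them which satisfy (H2) and (H3). On this set $\dim S\le\sum_t\dim R_t<n$, and Theorem \ref{thm:main} (ii) applies.
\end{proof}

\begin{remark}
Let $F_t=F$ be invertible and $G_t=g\in\R^n$, with $g,Fg,\ldots,F^{n-1}g$ linearly independent. Then $\dim R_t=\min(t,n)$ and \eqref{eq:sum} becomes $T(T+1)/2\ge n$. For $n=100$, fourteen scalar random variables suffice, although the noise never reaches more than fourteen dimensions of the state space.
\end{remark}

\section{Strict convexity without nondegeneracy}\label{sec:strict}

We now drop (H2) and (H3) and take $(F_t,G_t,K_t)=(F,G,K)$ for all $t$. Then $R_t$ is the range of the Kalman matrix $[G,FG,\ldots,F^{t-1}G]$. We call the costs \emph{pointed} if, for every $t$, the slopes $a_{ti}$ affinely span $\R^n$. This means that $h_t(v)+h_t(-v)>0$ for all $v\ne0$. Lemma \ref{lem:freeze} is no longer available, and a fixed point argument takes its place.

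\begin{theorem}\label{thm:strict}
Let (H0) and (H1) hold. The function $\Q_1$ is strictly convex on $\R^n$ for all pointed costs and all nonempty polytopes $U_t$ if and only if
\begin{equation}\label{eq:kalman}
F\text{ is invertible},\qquad\range K\subset\range G,\qquad R_T=\R^n .
\end{equation}
\end{theorem}
\begin{proof}
Let \eqref{eq:kalman} hold, and suppose that $\Q_1$ is affine on $[x_0^-,x_0^+]$ with $d=x_0^+-x_0^-\ne0$. Consider two trajectories $(y_t^\pm,u_t^\pm,x_t^\pm)$ starting from $x_0^\pm$ and driven by the same realization of the noise.

We first show that $W_t$ is affine on $[y_t^-,y_t^+]$, for \emph{every} realization, provided that the controls before stage $t$ are optimal in \eqref{eq:dp}. Assume that $\Q_t$ is affine on $[x_{t-1}^-,x_{t-1}^+]$, and denote midpoints by a bar. The quantity $\frac12W_t(y_t^-)+\frac12W_t(y_t^+)-W_t(\bar y_t)$ is a continuous nonnegative function of $\xi_t$ with mean zero. By (H1) it vanishes identically, so $W_t$ is affine on $[y_t^-,y_t^+]$. If $u_t^\pm$ are optimal, then
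$$
W_t(\bar y_t)=\frac12\sum_\pm\big[f_t(y_t^\pm,u_t^\pm)+\Q_{t+1}(x_t^\pm)\big]\ge f_t(\bar y_t,\bar u_t)+\Q_{t+1}(\bar x_t)\ge W_t(\bar y_t).
$$
Equality forces $\Q_{t+1}$ to be affine on $[x_t^-,x_t^+]$, and the claim follows by induction.

Let $\tau\in\{1,\ldots,T\}$ be the first stage with $F^\tau d\in R_\tau$. Since $\range K\subset\range G$, the points $y_t^\pm$ and $x_t^\pm$ lie in $F^tx_0^\pm+R_t$ for any controls. In particular, both $y_\tau^\pm$ lie in $L=F^\tau\bar x_0+R_\tau$. For pointed costs, $H_\tau(v)+H_\tau(-v)>0$ for $v\ne0$. By Lemma \ref{lem:close}, the epigraph of the restriction of $W_\tau$ to $L$ then contains no line. A nonempty closed convex set with no line has an extreme point \cite[Corollary 18.5.3]{rock}. Let $(y^*,W_\tau(y^*))$ be one.

Write $u=(u_t^-,u_t^+)_{t<\tau}\in\prod_{t<\tau}U_t^2$. We have
$$
\bar y_\tau=F^\tau\bar x_0+\sum_{t\le\tau}F^{\tau-t}G\xi_t+\sum_{t<\tau}F^{\tau-t}K\bar u_t .
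$$
The last sum lies in $R_\tau$ and the first sum ranges over $R_\tau$. Hence there is an affine map $u\mapsto\xi(u)$ for which $\bar y_\tau=y^*$. To each $u$, associate the product of the sets of optimal controls at the points $y_t^\pm$, $t<\tau$, generated by $u$ and $\xi(u)$. This correspondence maps a compact convex set into itself, has nonempty convex values, and has a closed graph. By Kakutani's theorem it has a fixed point.

At a fixed point the controls are optimal, so $W_\tau$ is affine on $[y_\tau^-,y_\tau^+]$. This segment lies in $L$ and has midpoint $y^*$, so $y_\tau^-=y_\tau^+$. Since $F$ is invertible, $x_{\tau-1}^-=x_{\tau-1}^+$, and therefore $F^{\tau-1}d\in R_{\tau-1}$. This contradicts the choice of $\tau$ if $\tau>1$, and $d\neq0$ if $\tau=1$.

We turn to necessity. If $F$ is singular, $\Q_1$ is constant along its kernel. Let $F$ be invertible, and suppose that $K\hat u\notin\range G$ for some $\hat u$. Choose $w\perp\range G$ with $\ip w{K\hat u}=1$. Take
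$$
U_1=[-\hat u,\hat u],\qquad f_1(y,u)=\|y+Ku\|_1+\beta|\ip w{y+Ku}|,
$$
and any pointed costs at the later stages. If $|\ip w{Fx_0}|\le1$ and $\beta$ is large, the optimal control is $-\ip w{Fx_0}\hat u$ for every $\xi_1$, because $\|\cdot\|_1+\Q_2$ is Lipschitz. Then $x_1$ does not change when $x_0$ moves in the direction $F^{-1}K\hat u$. So $\Q_1$ is constant in this direction near the origin.

Finally, suppose that $R_T\ne\R^n$. Choose $d$ outside the proper subspaces $F^{-t}R_t$, $t\le T$. Choose $w_t\perp R_t$ with $\ip{w_t}{F^td}=1$, and a polyhedral seminorm $N_t$ whose kernel is spanned by $F^td$. The costs $f_t(y,u)=|\ip{w_t}y|+N_t(y)$ are pointed. With $U_t=\{0\}$ we get $\Q_1(sd)=\Q_1(0)+Ts$ for all $s\ge0$.
\end{proof}

\section{Examples}\label{sec:ex}

\par{\textbf{A storage network with one random factor.}} Take $n\ge2$ storage units, $F_t=I$, and net inflows $g_t\xi_t$ with $\xi_t$ scalar. The controls are bounded flows with prices $q_t$, and each unit pays for its deviation from a target:
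$$
f_t=\ip{q_t}{u_t}+\sum_{j=1}^n\max\big\{\alpha_{tj}(x_t^j-m_{tj}),\ \beta_{tj}(m_{tj}-x_t^j)\big\},\qquad\alpha_{tj},\beta_{tj}>0 .
$$
The slopes $a_{ti}$ are the vertices of a box. For almost all $(g_t,q_t)_{t\le T}$, Assumptions (H2) and (H3) hold and all $2\times2$ minors of $[g_1,g_2]$ are nonzero. When $z$ turns around the origin in the plane $R_2$, its coordinates then change sign one at a time. Hence $S_2=\R^n$. Under (H0) and (H1), Theorem \ref{thm:main} shows that $\Q_1$ is strongly convex on every ball as soon as $T\ge2$, for any $n$ and any flow capacities.\\

\par{\textbf{Strict convexity without strong convexity.}} Let $n=T=2$, let $F$ exchange the two coordinates, let $G=K=(1,0)^\top$, and let $\xi_1,\xi_2$ be independent standard normal variables. Take $U_1=[-1,1]$, $U_2=\{0\}$, and
$$
f_1(y,u)=|y^1|+\tfrac12|u|+(|u|-y^2-1)_+,\qquad f_2(y,u)=(y^1+|y^2|)_+ .
$$
The costs are pointed and \eqref{eq:kalman} holds, so $\Q_1$ is strictly convex. Let $x_0=(s,0)$ with $-1<s<0$. Put $\psi(z)=\E(z+\xi_2)_+$, so that $\psi'$ is the normal distribution function. Then $y_1=(\xi_1,s)$ and
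$$
W_1(y_1)=|\xi_1|+\min_{|u|\le1}\ \tfrac12|u|+(|u|-s-1)_++\psi(s+|\xi_1+u|).
$$
Since $\psi'(0)=\frac12$ and $\psi'<1$, the optimal $u$ has the sign opposite to that of $\xi_1$, and $|u|$ is the projection of $s+|\xi_1|$ on $[0,s+1]$. The minimum equals
$$
\begin{cases}
\psi(s+|\xi_1|)&\text{if }|\xi_1|\le-s,\\
\frac12(s+|\xi_1|)+\psi(0)&\text{if }-s\le|\xi_1|\le1,\\
\frac12(s+1)+\psi(|\xi_1|-1)&\text{if }|\xi_1|\ge1 .
\end{cases}
$$
Hence $\frac{d}{ds}\Q_1(s,0)=\E\,\psi'(\min\{s+|\xi_1|,0\})$, and the second derivative is at most $\mathbb P(|\xi_1|\le|s|)\le|s|$. So $\Q_1$ is not strongly convex on any ball centered at the origin. Theorem \ref{thm:strict} therefore cannot be strengthened to strong convexity.\\

\par{\textbf{Unbounded controls.}} Take $K_1=I$, $U_1=\R^n$, and $f_1(y,u)=\varphi(y)+\beta\|y+u\|_1$ with $\varphi$ polyhedral. For $\beta$ large, the optimal control resets the state to $0$, and $\Q_1(x)=\E\,\varphi(F_1x+G_1\xi_1)+\Q_2(0)$. The later stages then contribute no curvature. This is why the sets $U_t$ are assumed bounded in Sections \ref{sec:low} and \ref{sec:strict}.

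\section{Conclusion and extensions}\label{sec:conc}

We gave conditions for strong convexity of the recourse functions of linear MSPs with any number of stages. With a full-dimensional right-hand side, the condition can be read on the deterministic dual problem. With low-dimensional noise and bounded controls, the curvature contributed by the different stages adds up, and for generic costs the threshold is \eqref{eq:sum}. Without nondegeneracy, \eqref{eq:kalman} is the exact condition for strict convexity.

The following questions remain open.
\begin{itemize}
\item[(A)] The constants $c$ and $C$ in \eqref{eq:mu} depend on the dynamics, the control sets, and the slopes. We have not estimated them in terms of $n$ and $T$.
\item[(B)] With low-dimensional noise, we have no criterion when the controls are unbounded.
\item[(C)] Our results justify quadratic cuts built from exact values and subgradients of $\Q_t$. DASC builds its cuts from lower approximations of $\Q_{t+1}$ and uses finite distributions, so applying it to linear MSPs requires a further argument.
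\end{itemize}

\end{document}
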